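# Hardness of Learning Decoded Hidden Markov Models and Their Truncated Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learnability of a language model after a *decoder*, such as temperature scaling or top-$p$ truncation, has been applied to its next-symbol probabilities. Under pure sampling, hidden Markov models (HMMs) are known to be efficiently learnable from prefix queries. We show that pure sampling is essentially the only decoder with this property. Assuming pseudorandom functions in $\mathrm{NC}^1$, HMMs decoded by a locally Lipschitz rule are learnable in polynomial time if and only if the rule is the identity or a constant. Top-$k$, top-$p$ and min-$p$ decoding are also hard. For these rules, the truncated support of an HMM cannot be learned in the Next Symbol Prediction setting, even under the model's own decoded distribution and with exact decoded probabilities at every prefix. We complement these results with an algorithm that learns a low-rank model under any distribution of texts, in time polynomial in a single measure of distribution shift, and we prove that a polynomial dependence on this measure is necessary. For texts of length $N$, learning at temperature $T$ changes from easy to hard at $|T-1|=N^{-1/2+o(1)}$.

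## 1 Introduction

We consider a learner that can prompt a finite-state language model with any prefix and wants to learn what the model generates. Generation usually involves a decoder, which changes the next-symbol distribution before each symbol is drawn. The learner may want to reproduce the resulting distribution. When the decoder truncates, it may instead want the *truncated support*, the set of strings that can be generated at all.

Bhattamishra, Blunsom and Kanade (2025) formalized the second task as learning in the Next Symbol Prediction (NSP) setting. They proved that DFAs are cryptographically hard to learn from random examples in this setting. Queries remove that obstacle: Bhattamishra, Hahn and Kanade (2026) learn DFAs in the NSP setting from a teacher that answers membership queries and completes prefixes. The first task has a similar history. Following Kakade et al. (2023), Liu and Moitra (2024) showed that every HMM, and more generally every low-rank model, can be learned from prefix queries in polynomial time.

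These results suggest that a finite-state model which can be prompted can also be learned. However, the NSP algorithm assumes that the *truncated* support has a small DFA, and the HMM algorithm assumes that there is no decoder. Neither says what happens when a decoder is applied to a small HMM.

**Our contributions.** The lower bounds below assume pseudorandom functions in $\mathrm{NC}^1$, which exist if factoring is hard.

1. *A dichotomy.* Among locally Lipschitz decoders, only the identity and the constants allow HMMs to be learned efficiently (Corollary 3.6). Every fixed temperature other than $1$ is therefore hard, already over two symbols. This holds even if the learner may also sample without the decoder.
2. *NSP hardness with queries.* For top-$k$, top-$p$ and min-$p$, every efficient learner has NSP error $1-o(1)$ on the truncated support of some HMMs, even if it sees the exact decoded distribution at prefixes of its choice (Corollary 3.7).
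3. *A matching algorithm.* A rank-$n$ model can be learned under any distribution of texts in time $\mathrm{poly}(n,N,\Lambda,1/\epsilon)$, where $\Lambda$ is a *splicing coefficient* (Theorem 4.2). Pure sampling has constant $\Lambda$, so this extends the theorem of Liu and Moitra for full-support models. Some power of $\Lambda$ is necessary for each of the hard decoders (Theorem 4.6).

The main idea is that a decoder which distorts probabilities, however slightly, lets an HMM perform *postselection*: it can drive the posterior of an unwanted hidden state to zero. Postselection is known to add power to probabilistic automata (Yakaryılmaz and Say, 2013). Here it lets an HMM write many copies of a random seed. The rest of the reduction adapts classical ideas: simulating a branching program on repeated inputs (Pitt and Warmuth, 1990), detecting inconsistent copies with a union of automata (Angluin and Kharitonov, 1995), and using pseudorandom functions against learners that output samplers (Kearns et al., 1994).

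## 2 Problem Definition

**Notation.** The alphabet $\Sigma$ is fixed, $|\Sigma|\ge2$, and constants may depend on it. We write $x_{:t}$ for the length-$t$ prefix of $x$ and $x_{s+1:t}$ for $x_{s+1}\cdots x_t$. Let $\Delta$ be the set of strictly positive probability vectors on $\Sigma$, let $\mathbf 1_\sigma$ be the point mass at $\sigma$, and let $\|\cdot\|$ be the $\ell_1$ norm.

A *language model* is a distribution $P$ on $\Sigma^N$ with full support, as is the case for softmax models. The probability that the prefix $u$ is followed by $v$ is $P(v\mid u)$, and $P_u\in\Delta$ is the next-symbol vector at $u$. The model has *rank* at most $n$ if, for each $t$, the matrix $(P(v\mid u))_{|u|=t,\ |v|\le N-t}$ has rank at most $n$.

An HMM has an initial distribution on its states and, for each state, a distribution on pairs (emitted symbol, next state). An $n$-state HMM has rank at most $n$. Storing the emitted symbol in the state gives the usual state-emitting form with $n|\Sigma|$ states.

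### 2.1 Decoded Language Models

A *decoder* $\Psi$ maps each $p\in\Delta$ to a distribution on $\Sigma$. The decoded distribution is
$$P^\Psi(x):=\prod_{t=1}^N\Psi(P_{x_{:t-1}})(x_t).$$
Pure sampling is $\Psi(p)=p$. Temperature $T$ is $\Psi(p)(\sigma)\propto p(\sigma)^{1/T}$. A *truncation rule* conditions $p$ on a kept set $S(p)$, and we use the term for the following three rules.

- Top-$k$, with $2\le k<|\Sigma|$, keeps the $k$ most likely symbols.
- Top-$p$, with $0<\tau<1/2$, keeps symbols in decreasing order of probability until their mass is at least $1-\tau$.
- Min-$p$, with $0<\nu<1$, keeps the symbols with $p(\sigma)\ge\nu\max_{\sigma'}p(\sigma')$.

Ties are broken in a fixed order, and parameters are rational. All decoders are assumed to be computable in polynomial time up to exponentially small error. We suppress such errors.

**Queries.** A query is any prefix $u$ with $|u|<N$, including one that the decoder never produces. A *decoded query* returns a symbol drawn from $\Psi(P_u)$. A *raw query* returns a symbol drawn from $P_u$. For a truncation rule, an *exact query* returns the vector $\Psi(P_u)$.

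**Predictors and loss.** A learner *clones* $P^\Psi$ to error $\epsilon$ if it outputs a sampling circuit whose distribution $\widehat{\mathcal D}$ satisfies $\mathbb E\,\mathrm{TV}(\widehat{\mathcal D},P^\Psi)\le\epsilon$. It is efficient if it runs in time $\mathrm{poly}(n,N,1/\epsilon)$.

For a truncation rule, let $L$ be the support of $P^\Psi$. The NSP labels $f_L(x)$ of a string $x\in L$ record, for each prefix, whether it belongs to $L$ and which next symbols can be completed to a string of $L$. At a proper prefix $u$ of $x$, these symbols are exactly $S(P_u)$. For a circuit $\hat f$ and a distribution $\mathcal D$ on $L$, the NSP error is
$$\mathcal L_{\mathrm{NSP}}(\hat f;f_L,\mathcal D):=\Pr_{x\sim\mathcal D}\big[\hat f(x)\ne f_L(x)\big].$$
The predictor may read all of $x$ before producing any label.

**Remark.** Exact queries simulate NSP-labeled examples from $P^\Psi$, membership and continuation queries for $L$, and completions of prefixes. Our lower bound for truncation rules therefore covers all these kinds of access.

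## 3 Hardness of Learning

A small example explains the role of the decoder. Suppose that an HMM picks one of two states and stays there. The states emit from $f$ and from $g$, where $g$ gives slightly more probability to a rare symbol $z$. Under pure sampling, the posterior of the second state is a martingale, so its expectation never changes. Now suppose that the decoder discards $z$. The model treats each absence of $z$ as evidence against $g$, and the posterior of the second state decays exponentially. An HMM can thus reject a computation path by sending it to a state that emits $g$ and then waiting. We show that every nontrivial decoder has a similar effect.

**Background.** A pseudorandom function (PRF) is a keyed family $F:\{0,1\}^\kappa\to\{0,1\}$ that no polynomial-size oracle circuit distinguishes from a random function with more than negligible advantage.

**Assumption 3.1.** *There is a PRF computed, for each key, by a fan-in-two circuit of depth $O(\log\kappa)$.*

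This follows from the hardness of factoring Blum integers (Naor and Reingold, 2004), and from the LWE, LPN or CDH assumptions (Ding, Jain and Komargodski, 2026).

By the theorem of Barrington (1989), such a circuit has a width-$5$ branching program of polynomial length. After inserting idle steps, its length $\ell=\mathrm{poly}(\kappa)$ and its variable order $i_1,\dots,i_\ell$ do not depend on the key. Thus there is a layered width-$5$ automaton $B$ on $\{0,1\}^\ell$ with
$$F(w)=B(w_{i_1}\cdots w_{i_\ell}).$$

### 3.1 Active Decoders

Let $\gamma,\rho>0$ be rational. We call $\Psi$ *$(\gamma,\rho)$-active* if there are rational $f,g,p_0,p_1,p_*\in\Delta$, a symbol $b$ and a rational $\theta\in(0,1)$ with the following properties. Here $p_s:=(1-s)p_0+sp_1$ for $s\in[0,1]$.

- **(A1)** We have $g\le2f$ entrywise, and $\mathbb E_{\sigma\sim\Psi(p)}[g(\sigma)/f(\sigma)]\le1-\rho$ for every convex combination $p$ of $f$ and $g$.
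- **(A2)** All entries of $p_0$ and $p_1$ are at least $2\gamma$. If $s\le\gamma$, then $\Psi(p_s)(b)\le\theta-\gamma$ and $\|\Psi(p_s)-\Psi(p_0)\|\le s/\gamma$. If $s\ge1-\gamma$, then $\Psi(p_s)(b)\ge\theta+\gamma$.
- **(A3)** We have $\gamma\le\Psi(p_*)(b)\le1-\gamma$.

These conditions provide postselection, a noisy way to write bits, and random bits, respectively. Truncation rules have one further property.

- **(A4)** We have $\Psi(p_0)(b)=0$, and $\Psi(p_s)=\Psi(p_0)$ for $s\le\gamma$. Some symbol $a$ has $\Psi(p_s)(a)\ge\gamma$ whenever $s\le\gamma$ or $s\ge1-\gamma$.

**Lemma 3.2 (Active decoders).**

1. *A locally Lipschitz decoder that is neither constant nor the identity is active for some constants $\gamma,\rho$.*
2. *A truncation rule is active and satisfies (A4), for some constants $\gamma,\rho$.*
3. *There is a $\gamma$ depending only on $|\Sigma|$ such that temperature $T=1/(1+\eta)$ with $0<|\eta|\le1/4$ is $(\gamma,\Omega(\eta^2))$-active, and top-$p$ with $\tau<1/(4|\Sigma|)$ is $(\gamma,\tau/4)$-active.*

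*Proof.* In all cases we take $g=(1-d)f+d\,\mathbf 1_z$ for a symbol $z$ and a rational $0<d\le f(z)$. Then $g\le2f$ and
$$\mathbb E_{\sigma\sim\Psi(p)}\Big[\frac{g(\sigma)}{f(\sigma)}\Big]=1-d\Big(1-\frac{\Psi(p)(z)}{f(z)}\Big).\tag{1}$$

(1) By continuity, some rational $f$ has $\Psi(f)\neq f$, so $\Psi(f)(z)<f(z)$ for some $z$. For small $d$, continuity and equation (1) give (A1). As $\Psi$ is not constant, there are rational $p_0,p_1,\theta$ and a symbol $b$ with $\Psi(p_0)(b)<\theta<\Psi(p_1)(b)$. The local Lipschitz property gives (A2) for small $\gamma$. By the intermediate value theorem and continuity, some rational $p_*$ between $p_0$ and $p_1$ has $0<\Psi(p_*)(b)<1$. This gives (A3).

(2) The kept set is locally constant outside finitely many hyperplanes. Choose a rational $p_0$ off these hyperplanes, with distinct entries and with $p_0(b)$ so small that $b$ is dropped. Let $a$ be its most likely symbol. Take $f=p_0$, $z=b$ and $d$ small. Then equation (1) gives (A1) with $\rho=d$.

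On the line from $p_0$ to $\mathbf 1_b$ there is a point where $a$ and $b$ are tied. They are then the two most likely symbols, and each has probability at most $1/2$. All three rules keep both symbols near this point. Let $p_1=p_*$ be a nearby rational point of the line that avoids the hyperplanes, and take $0<\theta<\Psi(p_1)(b)$. Moving along the line preserves the ratios among symbols other than $b$, so $\Psi(p_s)=\Psi(p_0)$ for small $s$. Conditions (A2)–(A4) follow for small $\gamma$.

(3) Let $p^{z,\alpha}$ be the vector in which $z$ is $\alpha$ times as likely as each other symbol. Take $p_0=p^{b,1/4}$, $p_1=p^{b,4}$, $p_*$ uniform and $\theta=1/|\Sigma|$.

Temperature maps $p^{z,\alpha}$ to $p^{z,\alpha^{1+\eta}}$, and it is Lipschitz on compact subsets of $\Delta$, uniformly in $\eta$. This gives (A2) and (A3). Take $f=p^{z,1/4}$ if $\eta>0$ and $f=p^{z,4}$ if $\eta<0$. The decoder multiplies $\alpha$ by $4^{-|\eta|}$, so $\Psi(f)(z)\le(1-c|\eta|)f(z)$ for a constant $c>0$. If $d$ is a small enough constant multiple of $|\eta|$, then $\Psi(p)(z)\le(1-c|\eta|/2)f(z)$ for all $p$ between $f$ and $g$. Equation (1) gives $\rho=\Omega(\eta^2)$.

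Top-$p$ leaves $p_*$ and every $p_s$ unchanged, because their entries exceed $\tau$. This gives (A2) and (A3). Take $f(z)=d=\tau/4$, with the other entries of $f$ equal. Then $z$ is dropped everywhere between $f$ and $g$, so $\rho=\tau/4$. ∎

### 3.2 The Checker HMM

Fix a $(\gamma,\rho)$-active decoder. It may depend on $\kappa$, provided that $\gamma$ is constant and that $1/\rho$ and all bit lengths are polynomial in $\kappa$. Fix an integer $K$ with $2\kappa/\gamma\le K\le2^\kappa$, and set
$$r:=\lceil2\gamma^{-2}\ln K\rceil,\qquad J:=\lceil\rho^{-1}\ln(2K^3/\gamma)\rceil .$$

**Layout of a text.** A *round* consists of $J$ *waiting* symbols and then one *data* symbol. A *block* consists of $r$ rounds. A *segment* consists of $\kappa$ *seed* symbols, then $\ell$ blocks, then one final round. A text consists of $\kappa$ segments, and its length is $N$.

In each segment, define $w\in\{0,1\}^\kappa$ by $w_j=1$ if the $j$-th seed symbol is $b$. Define $y\in\{0,1\}^\ell$ by $y_m=1$ if at least $\theta r$ data symbols of block $m$ are $b$. The segment is *consistent* if $y_m=w_{i_m}$ for all $m$.

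**Checkers.** For $j\in[\kappa]$, *checker $j$* is a deterministic automaton that reads a segment. It stores the position, the index $j$, the bit $w_j$, the number of data symbols equal to $b$ in the current block, and the state of $B$ on the bits of $y$ read so far. It also raises a permanent *alarm* if some block $m$ with $i_m=j$ has $y_m\ne w_j$.

In round $k$ of the segment, the checker's state determines a vote $v_k(j)$ and a weight $\omega_k(j)$.

| Round | Vote | Weight |
|---|---|---|
| in block $m$, with $j=i_m$ | $w_j$ | $K$ |
| in block $m$, with $j\ne i_m$ | $w_j$ | $1$ |
| final, alarm raised | $0$ | $K$ |
| final, no alarm | $B(y)$ | $1$ |

**The model.** The hidden states are the checker states and a *sink*, which stores only the position. At the start of each segment, the HMM forgets its state and starts checker $j$ with probability proportional to $\omega_1(j)$.

A checker emits seed symbols from $p_*$, waiting symbols from $f$, and the data symbol $\sigma$ of round $k$ from $p_{v_k(j)}$. If round $k$ is not final, the checker then survives with probability
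$$\frac{\gamma\,\omega_{k+1}(j)}{K\,\omega_k(j)\,p_{v_k(j)}(\sigma)}\le\frac12\tag{2}$$
and otherwise falls into the sink. Here $\omega_{k+1}(j)$ is its weight after reading $\sigma$. The sink emits waiting symbols from $g$ and data symbols from $p_0$ until the segment ends.

Call this model $P$. It has full support. Its length $N$ and its number of states $n$ are at most $\mathrm{poly}(\kappa)/\rho$, for a polynomial that does not depend on $K$. For a prefix $u$, let $Z(u)$ be the posterior odds of the sink, so that the checkers together have posterior probability $1/(1+Z(u))$.

**Lemma 3.3 (Posterior).** *Let $u$ be any prefix and write $Z=Z(u)$.*

1. *Before a seed symbol, $Z=0$ and $P_u=p_*$.*
2. *Before a waiting symbol, $P_u=(f+Zg)/(1+Z)$ and $Z(u\sigma)=Z\,g(\sigma)/f(\sigma)$.*
3. *Before the data symbol of round $k$, we have $1+Z(u\sigma)\le(K^2/\gamma)(1+Z)$ and $P_u=p_s$, where*
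$$s=\frac1{1+Z}\cdot\frac{\sum_j\omega_k(j)v_k(j)}{\sum_j\omega_k(j)} .$$
4. *In a final round, $s=F(w)/(1+Z)$ if the segment is consistent, and $s\le\kappa/K$ otherwise.*

*The odds $Z(u)$ can be computed in polynomial time without knowing $B$. So can $P_u$, except before the last symbol of a segment.*

*Proof.* Segments are independent under $P$, so consider a single one. Parts 1 and 2 follow from Bayes' rule.

By (2), in a round $k$ that is not final, checker $j$ emits $\sigma$ *and* survives with probability
$$\frac\gamma K\cdot\frac{\omega_{k+1}(j)}{\omega_k(j)}.\tag{3}$$
These factors telescope against the initial weight $\omega_1(j)$, and all other factors are the same for every checker. Hence, during round $k$, the posterior of checker $j$ is proportional to $\omega_k(j)$. This gives the formula for $s$. Since (3) is at least $\gamma/K^2$ and $P_u(\sigma)\le1$, a data symbol multiplies the total posterior of the checkers by at least $\gamma/K^2$. After a final round the odds are reset to $0$. This proves part 3.

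In a consistent segment no alarm is raised, and all final votes equal $B(y)=F(w)$. Otherwise some checker has weight $K$, while those that vote $1$ have total weight at most $\kappa$. This proves part 4. Finally, $B$ affects only the final votes, so all other quantities can be computed by the forward algorithm with the state of $B$ omitted. ∎

Call a text *good* if all its segments are consistent and $Z\le\gamma/2$ before every data symbol. This property does not depend on $B$.

**Lemma 3.4 (Decoding performs postselection).** *Let $x\sim P^\Psi$. Then $\mathbb E\,Z(x_{:t})\le2K^2/\gamma$ for all $t$, and $x$ is good with probability at least $1-3N/(\gamma K)$.*

*Proof.* By Lemma 3.3(2) and (A1), each waiting symbol multiplies $\mathbb EZ$ by at most $1-\rho$. If $\mathbb EZ\le2K^2/\gamma$ at the start of a round, the choice of $J$ gives $\mathbb EZ\le1/K$ before its data symbol. Lemma 3.3(3) then gives $\mathbb EZ\le2K^2/\gamma$ after that symbol. Since $Z$ starts at $0$, both bounds hold throughout. By Markov's inequality, the probability that $Z>\gamma/2$ before some data symbol is at most $2N/(\gamma K)$.

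In block $m$, the checkers other than $i_m$ have at most a $\kappa/K\le\gamma/2$ share of the weight. If $w_{i_m}=0$, then $s\le\gamma$. If $w_{i_m}=1$ and $Z\le\gamma/2$, then $s\ge(1-\gamma/2)/(1+\gamma/2)\ge1-\gamma$.

Suppose that $Z\le\gamma/2$ before each data symbol of the block and that $y_m\neq w_{i_m}$. By (A2), the number of data symbols equal to $b$ is then at least $\gamma r$ away from the sum of their conditional probabilities, in a direction fixed by $w_{i_m}$. By Azuma's inequality this has probability at most $e^{-\gamma^2r/2}\le1/K$. A union bound over the at most $N$ blocks finishes the proof. ∎

**Reduction from breaking the PRF.** By Lemma 3.4, the decoded model draws a seed $w$, copies it correctly, and emits a symbol correlated with $F(w)$. By Lemma 3.3, a query that changes the copies reveals almost nothing about $B$. The learner is thus left with black-box access to $F$.

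**Theorem 3.5.** *Suppose that Assumption 3.1 holds, and let $P$ be the checker HMM for a random key. Consider a learner that runs in time $\mathrm{poly}(\kappa)$.*

1. *If it makes at most $q$ raw or decoded queries and outputs a sampler, then*
$$\mathbb E\,\mathrm{TV}(\widehat{\mathcal D},P^\Psi)\ \ge\ 1-\frac{3N+q\kappa}{\gamma K}-\mathrm{negl}(\kappa).\tag{4}$$
2. *For a truncation rule, the learner may also make exact queries, and only raw queries count toward $q$. If it outputs a predictor $\hat f$, the right side of (4) is also a lower bound on $\mathbb E\,\mathcal L_{\mathrm{NSP}}(\hat f;f_L,P^\Psi)$.*

*Proof.* We first define a simulator with an oracle $G:\{0,1\}^\kappa\to\{0,1\}$. Except before the last symbol of a segment, it computes $P_u$ by Lemma 3.3. Before the last symbol, it uses $p_s$ with $s=G(w)/(1+Z(u))$ if the segment is consistent, and $p_0$ otherwise. It answers the query using this vector.

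If $G=F$, the only error is that $p_0$ sometimes replaces $p_s$ with $s\le\kappa/K\le\gamma$. By (A2), this changes the answer to a raw or decoded query by at most $\kappa/(\gamma K)$ in total variation. Under (A4), decoded and exact queries are answered perfectly. Running the learner against the simulator therefore changes its expected error by at most $q\kappa/(\gamma K)$. We analyze the simulated run from now on.

Let $W$ be the set of points at which $G$ is queried during learning. Call a text *fresh* if its seeds $w^1,\dots,w^\kappa$ are distinct and lie outside $W$. By (A3), a new text from $P^\Psi$ fails to be fresh with probability at most $\kappa(|W|+\kappa)(1-\gamma)^\kappa$, which is negligible. Let $\sigma^i$ be the last symbol of segment $i$.

*Samplers.* Let $E$ be the set of fresh texts with
$$\sum_{i=1}^\kappa\big(2G(w^i)-1\big)\big(\mathbb I[\sigma^i=b]-\theta\big)\ \ge\ \gamma\kappa/2 .$$
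Suppose that $G=F$ and $x\sim P^\Psi$. On a good text, each term has conditional expectation at least $\gamma$ given the symbols before $\sigma^i$, by Lemma 3.3(4) and (A2). By Azuma's inequality, the probability that $x$ is good and the sum is below $\gamma\kappa/2$ is at most $e^{-\gamma^2\kappa/8}$. Hence
$$P^\Psi(E)\ge1-3N/(\gamma K)-\mathrm{negl}(\kappa).$$

Consider the distinguisher that runs the learner, draws a text from its sampler, and accepts if that text lies in $E$. If $G$ is random and the text is fresh, the signs $2G(w^i)-1$ are uniform and independent of each other and of the text. The acceptance probability is then at most $e^{-\gamma^2\kappa/8}$. By pseudorandomness, $\mathbb E\,\widehat{\mathcal D}(E)$ is also negligible when $G=F$. Since $\mathrm{TV}(\widehat{\mathcal D},P^\Psi)\ge P^\Psi(E)-\widehat{\mathcal D}(E)$, we obtain (4).

*NSP predictors.* The distinguisher runs the learner and then generates a text $x$ by $N$ further decoded queries to the simulator. It accepts if $x$ is good and fresh and if, for every $i$, the continuation bit that $\hat f(x)$ assigns to $b$ before $\sigma^i$ equals $G(w^i)$.

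Suppose that $G=F$. Then $x\sim P^\Psi$. On a good text the true continuation bit is $F(w^i)$, by Lemma 3.3(4), (A2) and (A4). The acceptance probability is therefore at least
$$1-\mathbb E\,\mathcal L_{\mathrm{NSP}}-3N/(\gamma K)-\mathrm{negl}(\kappa).$$

Suppose that $G$ is random, and condition on the learner's view and on a good fresh text $x$. The bit $G(w^i)$ enters the likelihood only through the probability of $\sigma^i$, so these bits remain independent. If $\sigma^i=a$, then by (A4) this probability lies in $[\gamma,1]$ for both values of the bit. Any guess for that bit is then correct with probability at most $1/(1+\gamma)$. By (A4) and Azuma's inequality, the probability that $x$ is good and fewer than $\gamma\kappa/2$ segments end in $a$ is at most $e^{-\gamma^2\kappa/8}$. The acceptance probability is thus at most $e^{-\gamma^2\kappa/8}+(1+\gamma)^{-\gamma\kappa/2}$, which is negligible. Pseudorandomness gives the claim. ∎

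**Corollary 3.6 (Dichotomy for decoders).** *Suppose that Assumption 3.1 holds, and let $\Psi$ be locally Lipschitz on $\Delta$. HMMs decoded by $\Psi$ can be efficiently cloned from decoded queries if and only if $\Psi$ is constant or the identity. In every other case, no efficient learner achieves any constant error below $1$, even with raw queries.*

*Proof.* A constant decoder ignores the model. For the identity, Liu and Moitra (2024, Theorem 1.3) clone any rank-$n$ model in time $\mathrm{poly}(n,N,1/\epsilon)$; Corollary 4.4 below gives another proof. In the remaining cases, apply Lemma 3.2(1) and Theorem 3.5 with $K=2^\kappa$. ∎

Lemma 3.2(2) and the same choice of $K$ give the following.

**Corollary 3.7 (Cryptographic hardness of truncated supports).** *Suppose that Assumption 3.1 holds, and fix a truncation rule. For every polynomial-time learner with raw, decoded and exact queries, there are HMMs on which its expected NSP error under $P^\Psi$ is $1-o(1)$. The same holds for its cloning error.*

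## 4 Learning under Distribution Shift

The checker HMM is hard because a slightly altered prefix can explain the rest of a decoded text far better than the text's own prefix does. We now show that, apart from the use of very unlikely symbols, this is the only obstacle for a learner with raw queries.

**The splicing coefficient.** Let $\mathcal D$ be any distribution on $\Sigma^N$, and draw $x,x'\sim\mathcal D$ independently. Define $\Lambda(P,\mathcal D)$ as the largest of the quantities
$$\mathbb E\left[\left(\frac{P(x_{s+1:k}\mid x'_{:t-1}\,a\,x_{t+1:s})}{P(x_{s+1:k}\mid x_{:s})}\right)^{1/2}\right]\qquad\text{and}\qquad\mathbb E\big[P(x_t\mid x_{:t-1})^{-1/2}\big]\tag{5}$$
over $1\le t\le s\le k\le N$ and $a\in\Sigma$.

### 4.1 A Linear Programming Predictor

Like Liu and Moitra (2024), we represent prefixes by barycentric spanners (Awerbuch and Kleinberg, 2008). The idea of solving one linear program for the coefficients at all earlier positions comes from Golowich, Liu and Shetty (2025), who study models with low-rank *logits*. For low-rank probabilities, the entries may be exponentially small and the normalizing factors are unknown. We rescale the entries using (5), and we show that errors in the normalizing factors cancel.

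**Lemma 4.1 (Random spanners).** *Let $z_0,\dots,z_m$ be i.i.d. vectors in a space of dimension at most $n$. With probability at least $1-n/(m+1)$, we have $z_0=\sum_{i\ge1}\alpha^iz_i$ for some $\alpha$ with $\|\alpha\|\le n$.*

*Proof.* Among the $m+1$ vectors, choose a basis of their span with the largest absolute determinant. By Cramer's rule, each other vector has coefficients in $[-1,1]$ in this basis. So at most $n$ of the vectors fail to be such a combination of the others. The claim follows by symmetry. ∎

**Theorem 4.2.** *Let $P$ have rank at most $n$ and let $\Lambda\ge\Lambda(P,\mathcal D)$. Given $n,N,\Lambda,\epsilon$, samples from $\mathcal D$ and raw queries, a learner can output in time $\mathrm{poly}(n,N,|\Sigma|,\Lambda,1/\epsilon)$ a circuit $u\mapsto\widehat P_u\in\Delta$ with the following property. With probability at least $1-\epsilon$ over the learner's run and a new $x\sim\mathcal D$,*
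$$\|\widehat P_{x_{:k}}-P_{x_{:k}}\|\le\epsilon\qquad\text{for all }0\le k<N.$$
*The queries are used only to estimate vectors $P_u$ to inverse-polynomial additive accuracy.*

*Proof.* Set
$$m=\Big\lceil\frac{4nN^2|\Sigma|}{\epsilon}\Big\rceil,\quad M=\Big\lceil\frac{12m^2|\Sigma|N^3\Lambda}{\epsilon}\Big\rceil^2,\quad\mu=\frac1{4NM},\quad\xi=\frac{\mu}{140|\Sigma|Nn^2M},\quad\zeta=\frac{\xi}{8NM^4}.$$
Draw $u^1,\dots,u^m$ and $v^1,\dots,v^m$ independently from $\mathcal D$. For a text $v$, indices $0\le t\le k<N$ and a symbol $\sigma$, define the rescaled column
$$C^v_{t,k,\sigma}(h):=\frac{P(v_{t+1:k}\,\sigma\mid h)}{P(v_{t+1:k}\mid v_{:t})},\qquad h\in\Sigma^t .$$
For $t\ge1$, the learner needs the numbers
$$X^j_{t,k,\sigma}(i,a):=P(a\mid u^i_{:t-1})\,C^{v^j}_{t,k,\sigma}(u^i_{:t-1}a),\qquad Y^j_{t,k,\sigma}(i):=C^{v^j}_{t,k,\sigma}(u^i_{:t}).$$
It also needs the numbers $P(\sigma\mid u^i_{:k})$. It expands all of these by the chain rule and estimates every next-symbol probability that occurs to accuracy $\zeta$, with total failure probability $\epsilon/4$. Tildes denote the resulting estimates, taken to be $0$ if an estimated denominator vanishes.

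*The predictor.* On input $x_{:k}$, the predictor first processes the shorter prefixes, which gives $\hat\pi_t:=\widehat P_{x_{:t-1}}(x_t)$ for $t\le k$. It then finds $c_0,\dots,c_k\in\mathbb R^m$ with $\sum_ic_0^i=1$, with $\|c_t\|\le2n$ for all $t$, and with
$$\Big|\sum_ic^i_{t-1}\widetilde X^j_{t,k,\sigma}(i,x_t)-\hat\pi_t\sum_ic^i_t\widetilde Y^j_{t,k,\sigma}(i)\Big|\le4n\xi\qquad\text{for all }t\in[k],\ j\in[m],\ \sigma\in\Sigma.\tag{6}$$
This is a linear program. The predictor rounds each number $\sum_ic_k^i\widetilde P(\sigma\mid u^i_{:k})$ to the nearest positive multiple of $\xi$ and normalizes over $\sigma$. The rounding keeps bit lengths polynomial. If the program is infeasible, it outputs the uniform vector.

*Good events.* Write $\pi_t:=P(x_t\mid x_{:t-1})$. We use the following four events.

- (a) For each $t<N$, we have $P(\cdot\mid x_{:t})=\sum_i\alpha_t^iP(\cdot\mid u^i_{:t})$ on all continuations, with $\|\alpha_t\|\le n$.
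- (b) For each $t,k,\sigma$, the column $C^x_{t,k,\sigma}$ is a combination of the columns $C^{v^j}_{t,k,\sigma}$, with coefficients of $\ell_1$ norm at most $n$.
- (c) Every ratio in (5), with $(u^i,v^j)$ in place of $(x',x)$, is at most $M$. Every $\pi_t$ and every $P(v^j_t\mid v^j_{:t-1})$ is at least $1/M$.
- (d) All next-symbol estimates have error at most $\zeta$.

By the rank bound and Lemma 4.1, (a) or (b) fails with probability at most $2N^2|\Sigma|n/(m+1)\le\epsilon/2$. Event (c) consists of at most $3m^2|\Sigma|N^3$ conditions. Each fails with probability at most $\Lambda/\sqrt M$ by Markov's inequality, for a total of $\epsilon/4$. All four events therefore hold with probability at least $1-\epsilon$, and we assume that they do.

*Accuracy of the entries.* Each $X$ or $Y$ is a product of at most $N$ factors. Apart from probabilities at the two ends, the factors have the form
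$$\frac{P(v^j_s\mid u^i_{:t-1}\,a\,v^j_{t+1:s-1})}{P(v^j_s\mid v^j_{:s-1})}.$$
By (c) and (d), each factor is estimated within $4M^2\zeta$, and every product of consecutive true factors is at most $M$. Expand the estimated product according to which factors contribute their error. A term with $d$ errors is at most $(4M^2\zeta)^dM^{d+1}$ in absolute value. Hence the total error is at most
$$M\big((1+4M^3\zeta)^N-1\big)\le8NM^4\zeta=\xi.$$

We now prove by induction on $k$ that the prediction error is at most $\mu$, which is less than $\epsilon$. The inductive hypothesis and (c) give $|\hat\pi_t/\pi_t-1|\le1/(4N)$ for $t\le k$. Thus $\hat\pi_t\ge1/(2M)$, and every product of consecutive ratios $\pi_t/\hat\pi_t$ lies in $[1/2,2]$. Let $\lambda_t:=\prod_{s\le t}\pi_s/\hat\pi_s$.

*Feasibility.* Take $c_t=\lambda_t\alpha_t$. Then $\|c_t\|\le2n$, and (a) applied to the empty continuation gives $\sum_ic_0^i=1$. By (a) and the chain rule,
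$$\sum_i\alpha^i_{t-1}X^j_{t,k,\sigma}(i,x_t)=\pi_t\,C^{v^j}_{t,k,\sigma}(x_{:t})=\pi_t\sum_i\alpha_t^iY^j_{t,k,\sigma}(i).$$
Since $\lambda_{t-1}\pi_t=\lambda_t\hat\pi_t$, the expression in (6) vanishes for the true entries. Using the estimates changes it by at most $4n\xi$.

*Correctness of every solution.* Any solution satisfies (6) for the true entries with bound $8n\xi$. For fixed $t$ and $\sigma$, the expression is a linear functional of $C^{v^j}_{t,k,\sigma}$, and this functional does not depend on $j$. By (b), its value at $C^x_{t,k,\sigma}$ is at most $8n^2\xi$ in absolute value.

Put $V_t:=\sum_ic_t^iC^x_{t,k,\sigma}(u^i_{:t})$. Since $P(x_t\mid h)\,C^x_{t,k,\sigma}(hx_t)=\pi_t\,C^x_{t-1,k,\sigma}(h)$, the last bound reads
$$|\pi_tV_{t-1}-\hat\pi_tV_t|\le8n^2\xi .$$
Dividing by $\hat\pi_t$ and iterating gives $|V_k-\lambda_kV_0|\le32Nn^2M\xi$. Here $V_0=P(\sigma\mid x_{:k})$ and $V_k=\sum_ic_k^iP(\sigma\mid u^i_{:k})$.

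After estimation and rounding, each coordinate computed by the predictor is therefore within $35Nn^2M\xi$ of $\lambda_kP(\sigma\mid x_{:k})$. The unknown factor $\lambda_k\ge1/2$ does not depend on $\sigma$, so normalization removes it. The final $\ell_1$ error is at most $(2/\lambda_k)\,|\Sigma|\cdot35Nn^2M\xi\le\mu$. ∎

**Lemma 4.3 (Bounds on the splicing coefficient).**

1. *For any $\mathcal D$, we have $\Lambda(P,\mathcal D)^2\le|\Sigma|\sum_x\mathcal D(x)^2/P(x)$. In particular, $\Lambda(P,P)\le\sqrt{|\Sigma|}$.*
2. *For top-$p$, we have $\Lambda(P,P^\Psi)\le\sqrt{|\Sigma|}\,e^{O(\tau N)}$. For temperature $1/(1+\eta)$ with $|\eta|\le1/4$, we have $\Lambda(P,P^\Psi)\le\sqrt{|\Sigma|}\,e^{O(\eta^2N)}$.*
3. *If every state of an HMM gives probability at least $\alpha$ to every pair (symbol, next state), then $\Lambda(P,\mathcal D)\le\alpha^{-1/2}$ for every $\mathcal D$.*

*Proof.* Let $\chi=\sum_x\mathcal D(x)^2/P(x)$. Fix $x'$ and draw $x\sim P$. Conditioning on $x_{:s}$ shows that the ratio in (5) has mean $1$. Similarly, $1/P(x_t\mid x_{:t-1})$ has mean $|\Sigma|$. Part 1 follows from the Cauchy–Schwarz bound $(\mathbb E_{\mathcal D}\sqrt U)^2\le\chi\,\mathbb E_PU$.

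For $\mathcal D=P^\Psi$ we have $\chi\le\big(\sup_p\sum_\sigma\Psi(p)(\sigma)^2/p(\sigma)\big)^N$. For top-$p$, the inner sum is at most $1/(1-\tau)$. For temperature it equals $e^{\phi(2\eta)-2\phi(\eta)+\phi(0)}$, where $\phi(t)=\ln\sum_\sigma p(\sigma)^{1+t}$. For $|t|\le1/2$,
$$\phi''(t)\le\frac{\sum_\sigma p(\sigma)^{1+t}\ln^2p(\sigma)}{\sum_\sigma p(\sigma)^{1+t}}=O(1)$$
uniformly in $p$. The exponent is therefore $O(\eta^2)$, which proves part 2.

For part 3, expanding the first step shows that any two states give a string probabilities within a factor $1/\alpha$ of each other. The same then holds for any two mixtures of states. Every next-symbol probability is at least $\alpha$. ∎

**Corollary 4.4 (Learning decoded models).** *Let $P$ have rank at most $n$. Each of the following takes time $\mathrm{poly}(n,N,\Lambda,1/\epsilon)$.*

1. *Fix a truncation rule and a distribution $\mathcal D$ on $L$, and let $\Lambda\ge\Lambda(P,\mathcal D)$. Let $\beta$ be the probability that some proper prefix $u$ of $x\sim\mathcal D$ has $P_u$ within $\epsilon$ of a vector with a different kept set. Samples from $\mathcal D$ and raw queries suffice to achieve expected NSP error at most $\epsilon+\beta$.*
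2. *Fix a temperature $T>0$ and let $\Lambda\ge\Lambda(P,P^\Psi)$. Decoded queries alone suffice to clone $P^\Psi$ to error $\epsilon$. The polynomial is uniform over $T\in[1/2,2]$.*

*Proof.* For part 1, predict the continuation set $S(\widehat P_u)$ at each proper prefix. The other labels depend only on the length.

For part 2, temperature $T$ and its inverse, temperature $1/T$, are Hölder continuous on the closed simplex, uniformly for $T\in[1/2,2]$. Decoded queries thus supply both the samples and the additive estimates of $P_u$ that Theorem 4.2 needs. Run the theorem with accuracy $\epsilon'$, and generate each symbol from $\Psi(\widehat P_u)$. A symbol-by-symbol coupling bounds the expected total variation distance by $\epsilon'+N\cdot O((\epsilon')^{\min(1,1/T)})$. This is at most $\epsilon$ for an inverse-polynomial $\epsilon'$. ∎

### 4.2 Tightness

**Lemma 4.5.** *For a fixed active decoder, the checker HMM has $\Lambda(P,P^\Psi)\le K^{O(1)}$.*

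*Proof.* All next-symbol probabilities are bounded below by a constant, which handles the second quantity in (5). For the first, it suffices to consider a continuation $v$ inside the current segment, since later segments cancel in the ratio. Let $H_h(v)$ be the probability that the hidden state $h$ emits $v$.

For a checker state $h$, split $H_h(v)$ according to the round in which it falls into the sink, if any. Treat the last symbol of a segment as a forced fall. By (3), the rounds that it survives contribute a common power of $\gamma/K$ times one ratio of weights, which lies in $[1/K,K]$. The step at which it falls contributes a factor in $[\gamma,1]$. No other factor depends on $h$. So the values $H_h(v)$ for two checker states at the same position differ by a factor of at most $K^2/\gamma$.

Next, compare the sink with a checker that falls at the next data symbol. Since $g\le2f$, we get $H_{\mathrm{sink}}(v)\le(2^J/\gamma)H_h(v)$. Hence, for any prefixes $u,u'$ of equal length,
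$$P(v\mid u')\le\frac{2^JK^2}{\gamma}\,(1+Z(u))\,P(v\mid u).$$
Take $u=x_{:s}$. Lemma 3.4 gives $\mathbb EZ(x_{:s})\le2K^2/\gamma$, and $J=O(\log K)$. The claim follows by Jensen's inequality. ∎

**Theorem 4.6.** *Suppose that Assumption 3.1 holds, and fix an active decoder. There is a $c>0$ such that no learner with raw and decoded queries, given a bound $\Lambda\ge\Lambda(P,P^\Psi)$, clones all decoded HMMs to error $1/2$ in time $\mathrm{poly}(n,N)\cdot\Lambda^c$.*

*Proof.* Let $K^C$ be the bound of Lemma 4.5, and set $c=1/(2C)$. On the checker HMM, such a learner takes at most $\mathrm{poly}(\kappa)\sqrt K$ steps, for a polynomial that does not depend on $K$. Let $K$ be a sufficiently large power of $\kappa$. The learner then runs in polynomial time, and the right side of (4) tends to $1$. This is a contradiction. ∎

**Corollary 4.7 (Critical windows).** *Suppose that Assumption 3.1 holds, fix $c>0$, and let the decoder depend on $N$.*

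1. *Let $T=1/(1+\eta)$ with $|\eta|\le1/4$. If $|\eta|=O(\sqrt{\log N/N})$, decoded HMMs can be efficiently cloned from decoded queries. If $|\eta|\ge N^{-1/2+c}$, they cannot, even with raw queries.*
2. *Consider top-$p$ with $\tau<1/(4|\Sigma|)$. If $\tau=O(\log N/N)$, the NSP learner of Corollary 4.4(1) runs in polynomial time for $\mathcal D=P^\Psi$. If $\tau\ge N^{-1+c}$, efficient cloning from raw and decoded queries is impossible.*

*Proof.* The upper bounds follow from Lemma 4.3(2) and Corollary 4.4. For the lower bounds, Lemma 3.2(3) gives $1/\rho=O(N^{1-c})$. With $K=2^\kappa$, the checker HMM has length at most $\mathrm{poly}(\kappa)/\rho$. This is at most $N$ if $\kappa=\lfloor N^{c'}\rfloor$ for a small constant $c'>0$. Extend the model to length $N$ with uniform emissions and apply Theorem 3.5. ∎

### 4.3 Discussion

The learnability of HMMs from queries depends on the text being drawn from the model's own probabilities. A learner with raw queries can copy any HMM to inverse-polynomial accuracy, yet in general it cannot reproduce the same HMM at temperature $0.99$. At each fixed temperature other than $1$, the cost of cloning is $\Lambda^{\Theta(1)}$, up to factors polynomial in the other parameters.

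For the NSP setting, the results also identify which access matters. Take $K$ to be a sufficiently large fixed power of $\kappa$. Theorem 3.5(2) with $q=0$ still gives NSP error $1-o(1)$ for every efficient learner with exact queries. On the other hand, $\Lambda$ is now polynomial. If $d$ and $\gamma$ are small, the next-symbol vectors along good texts also stay a constant distance from any change of the kept set, so Corollary 4.4(1) achieves error $o(1)$ with raw queries. Samples from the *untruncated* model can therefore make a truncated support learnable when exact queries to the truncated model do not.

The lower bounds are improper, so they apply to neural learners too. They are worst-case statements: the hard HMM is built for the given decoder. We leave open how large the splicing coefficient is for trained language models under common decoders.
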